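# On the smoothed sample complexity of causal discovery for continuous variables with hidden confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for constraint-based causal discovery usually assume that every relevant dependence exceeds a level $I_{\min}$. We determine the sample complexity for typical continuous networks without this assumption. An adversary chooses a DAG of bounded in-degree, a hidden confounder of any dimension, and positive bounded mechanisms that are $\beta$-Hölder in their own variable and merely measurable in their causes. The mechanisms then receive a small random $\beta$-Hölder perturbation.

For every $\beta>0$, we prove that $\Theta(\log^{1+\beta}(m/\alpha))$ samples are necessary and sufficient to recover, with probability $1-\alpha$, the Markov equivalence class of the graph induced on the $m$ observed variables. The algorithm runs in nearly quadratic time and uses only marginals of two or three variables. It rests on a dichotomy: the singular values of a bivariate density decay faster, by half a power, when the two variables are not adjacent. This half power cannot be improved. We also show that the weakest dependence along edges and colliders is typically at least of order $\log^{-\beta}m$, and that this order is sharp.

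## 1 Introduction

How many observations are needed to learn a causal graph on continuous variables without a parametric model? Jamshidi, Ganassali and Kiyavash (2023) gave a first answer. With their Von Mises test of conditional independence (CI), the PC algorithm recovers the Markov equivalence class (MEC) of a DAG with $m$ vertices and degree $\Delta$, at confidence $1-\alpha$, from
$$O\big((\Delta+1)^2I_{\min}^{-2}\log^2(m/\alpha)\big)$$
samples and $m^{O(\Delta)}$ tests. The result needs three hypotheses. Each tested conditional mutual information is zero or exceeds $I_{\min}$, the densities have more than $1+\Delta/2$ derivatives, and no variable is hidden.

The first hypothesis leaves the growth in $m$ undetermined, because $I_{\min}$ is a minimum over a growing number of dependences. In finite-dimensional models with random parameters, the weakest edge can be polynomially weak, and strong faithfulness is known to be restrictive (Uhler et al., 2013). One might expect nonparametric models to be worse still.

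We show that they are typically much better. A nonparametric edge has infinitely many coordinates, and it is very unlikely that many of them are small together. These coordinates also leave a trace in the bivariate marginal that no indirect connection can reproduce. Typicality is understood as in smoothed analysis (Spielman and Teng, 2004): an arbitrary network is subjected to a small random perturbation.

**Contributions.**

- (i) We characterize edges and v-structures by the decay of singular values of marginals of order two and three (Theorems 1 and 2). The characterization holds under hidden confounding and mediation, and its smoothness threshold is sharp (Theorem 3).
- (ii) We prove that the smoothed sample complexity is $\Theta(\log^{1+\beta}(m/\alpha))$ for every smoothness $\beta>0$ and every fixed in-degree (Theorems 4 and 5, Corollary 3). The exponent does not involve the degree, and faithfulness is not assumed. If the mechanisms are also Hölder in their parents, time and samples are polynomial on all DAGs, including dense ones.
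- (iii) We prove that a minimum level of dependency holds with high probability along edges and colliders, and we find its order (Theorem 6).

**Outline of the paper.** Section 2 sets up the model. Section 3 establishes the dichotomy and turns it into a test. Section 4 treats causal discovery. All proofs are in Appendix A.

## Related work

**Sample complexity in causal discovery.** Gao, Wang and Aragam (2025) relate the minimax sample complexity of learning poly-forests, including nonparametric ones, to that of CI testing. Like Jamshidi et al. (2023), they assume a minimum signal strength and no hidden variables. CI testing is impossible without regularity (Shah and Peters, 2020), and Neykov, Balakrishnan and Wasserman (2021) give its minimax rates under smoothness. Our guarantee is of a different kind: a probability over the perturbation replaces the hypothesis on signal strength.

**Typicality of faithfulness.** Almost every Gaussian or discrete network is faithful (Spirtes et al., 2000; Meek, 1995). Boeken, Forré and Mooij (2024) prove that faithful networks are open and dense in nonparametric classes, and deduce consistency of constraint-based algorithms on an open dense set. Topological typicality gives no sample size. Our notion is a quantitative form of prevalence (Hunt, Sauer and Yorke, 1992). The fact that a typical Hölder function is no smoother than its class prescribes has also been used for confidence bands (Giné and Nickl, 2010).

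**Rank tests and hidden variables.** A confounder with finitely many states bounds the rank of a joint distribution. This is exploited by Anandkumar et al. (2012), Sgouritsa et al. (2013) and Mazaheri et al. (2023). The last of these recovers the MEC of the observed subgraph under a finite confounder. Sgouritsa et al. note that high rank may come from either a direct link or a continuous confounder. We separate these two cases by the rate of decay.

**Techniques.** Theorem 1 combines Maurey's sampling argument (Pisier, 1981) with compactness, in the spirit of Makovoz (1996). The same half power appears for eigenvalues of smooth positive definite kernels (Reade, 1983). Lemma 3 is an overcrowding estimate of the type studied by Szarek (1991) and Nguyen (2018). Theorem 3 uses the sine-and-sign device from the theory of Grothendieck's inequality (Krivine, 1979).

## 2 Background on networks, perturbations and low-rank approximation

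### 2.1 Networks with hidden variables

Let $\mathcal G$ be a DAG on a finite set $V$, with variables $X_v\in[0,1]$. Let $U$ be a hidden random element, with any law on any standard Borel space, which may influence every vertex. Write $Z_v=(X_{\mathrm{pa}(v)},U)$. A *network* consists of $\mathcal G$, the law of $U$, and conditional densities $f_v$, called mechanisms. The joint density is
$$p(x)=\mathbb E_U\prod_{v\in V}f_v(x_v\mid x_{\mathrm{pa}(v)},U).$$
We write $p_T$ for the density of $X_T$. Degrees refer to $\mathcal G$ and do not count $U$.

We observe $n$ independent copies of $X_O$, where $O\subseteq V$ and $|O|=m\ge2$. The target is the MEC of the induced subgraph $\mathcal G[O]$, that is, its skeleton and v-structures (Verma and Pearl, 1990).

**Assumption 1 (The class $\mathcal C$).** Fix $0<p_{\min}<1<p_{\max}$, $\gamma\ge0$, $L>0$ and $\kappa>1$. A network belongs to $\mathcal C$ if:

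- (1a) $p_{\min}\le f_v\le p_{\max}$ for all $v$.
- (1b) For every $v$ and integer $r\ge1$, some subspace of $L^2[0,1]$ of dimension at most $r$ lies within distance $Lr^{-\gamma}$ of all the functions $f_v(\cdot\mid z)$.
- (1c) Whenever $i\notin\mathrm{pa}(j)$, the conditional density of $X_i$ given $Z_j$ satisfies $\mathbb E\|p(\cdot\mid Z_j)\|_2^2\le\kappa^2$.

Condition (1b) follows from $\gamma$-Hölder smoothness in $x_v$ alone. For $\gamma=0$ it follows from (1a), with $L=\sqrt{p_{\max}}$. Condition (1c) follows from a degree bound, as Proposition 1 shows.

### 2.2 Random perturbations

Fix $\beta>0$, $\sigma\in(0,1]$, and a smooth function $\psi$ supported in $(0,1)$ with $\int\psi=0$ and $\max\psi=\|\psi\|_\infty=1$. Let $\mathcal F(v)$ be the collection of sets formed by $v$ and one or two of its parents. For $F\in\mathcal F(v)$ define
$$W_F(x_F)=\sum_{l\ge0}2^{-l\beta}\sum_{s\in\{0,\dots,2^l-1\}^F}\xi_{F,l,s}\prod_{i\in F}\psi(2^lx_i-s_i),\tag{1}$$
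where all coefficients $\xi$ are independent and uniform on $[-1,1]$. This is a standard random series of Hölder–Zygmund smoothness $\beta$. Bumps of the same level have disjoint supports, so
$$\|W_F\|_\infty\le M_\beta:=(1-2^{-\beta})^{-1}.$$

**Definition 1 (Smoothed network).** Given a *base* network with mechanisms $g_v$, the smoothed network has mechanisms
$$f_v=g_v+\sigma\sum_{F\in\mathcal F(v)}W_F .$$
The base is *admissible* if the smoothed network lies in $\mathcal C$ for every value of $\xi$.

Each $f_v$ integrates to one because $\int\psi=0$. The base is chosen before $\xi$ is drawn, and the learner knows neither. The base may be unfaithful. Any further independent perturbation can be absorbed into it.

Unless stated otherwise, constants $c,C>0$ depend only on $\beta,\gamma,\psi,p_{\min},p_{\max}$.

**Proposition 1 (Admissible bases).** Let $\gamma\le\beta$. Suppose that the in-degrees are at most $k$, where $k\ge1$, and that
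$$\sigma k^2M_\beta\le p_{\min},\qquad 2p_{\min}\le g_v\le p_{\max}-p_{\min}.$$
Suppose also that every function $g_v(\cdot\mid z)$ has $\gamma$-Hölder norm at most $H$.

1. The base is admissible with $L=C(H+1)$ and $\kappa^2=p_{\max}(p_{\max}/p_{\min})^k$.
2. Assume in addition that the out-degrees are at most $\Delta$, and that each $g_v$ is $\eta$-Hölder with constant $H$ in each coordinate of $x$, where $0<\eta\le1$ and $\eta<\beta$. Then one may take $\kappa^2=e\big((\Delta+1)(H+C_\eta)/p_{\min}\big)^{1/\eta}$, where $C_\eta\ge1$ depends only on $\eta,\beta,\psi$.

### 2.3 Distance to low rank

A function $h\in L^2([0,1]^2)$ has rank at most $r$ if it is a sum of $r$ products $a(x)b(y)$. Let $\rho_r(h)$ be the $L^2$ distance from $h$ to such functions. In terms of the singular values $\lambda_1\ge\lambda_2\ge\cdots$ of $h$,
$$\rho_r(h)^2=\sum_{t>r}\lambda_t^2 .$$
For a function of more than two variables, put
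$$\rho_r(h)^2=\int\rho_r\big(h(\cdot,\cdot,z)\big)^2\,dz .$$
In all cases $|\rho_r(h)-\rho_r(h')|\le\|h-h'\|_2$.

For $B\in\{2,4,8,\dots\}$, let $\Pi_B$ average a function over the cells of the grid of mesh $1/B$. In two variables, $\Pi_B$ is a contraction that does not increase rank, so $\rho_r(\Pi_Bh)\le\rho_r(h)$.

## 3 Exponential bounds for singular values of marginals

We call a pair $T=(i,j)$ *active* if $i$ and $j$ are adjacent, and *null* otherwise. A triple $T=(i,j,w)$ is *unshielded* if $w$ is adjacent to $i$ and $j$, and these two are not adjacent. We call such a triple *active* if $i\to w\leftarrow j$, and *null* otherwise. Learning the MEC amounts to classifying the observed pairs and unshielded triples. We write $d=|T|$ and
$$\Lambda=\sqrt{p_{\max}}\,\kappa L,\qquad \delta=\gamma+\tfrac12-\beta .$$

### 3.1 Null pairs and triples

**Theorem 1 (Fast decay).** For every network in $\mathcal C$, every null $T$, and all $B$ and $r\ge1$,
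$$\rho_{2r}(\Pi_Bp_T)\le\Lambda r^{-\gamma-1/2}.$$

Smoothness alone gives order $r^{-\gamma}$. The missing edge supplies the extra factor $r^{-1/2}$, however many indirect paths join the two variables.

### 3.2 Active pairs and triples

**Theorem 2 (Slow decay).** There are a power of two $b$, depending only on $\psi$, and a constant $c_1\in(0,1)$ with the following property. For every admissible base, every active $T$ and every power of two $K\ge8$,
$$\mathbb P_\xi\Big(\rho_{K/4}(\Pi_{bK}p_T)\le c_1\sigma K^{-\beta}\Big)\le e^{-K^d}.$$

**Corollary 1 (Identifiability).** Let $\delta>0$. For every admissible base, almost surely, a pair or unshielded triple $T$ is active if and only if
$$\sup_{B,r}\ r^{\gamma+1/2}\rho_{2r}(\Pi_Bp_T)=\infty .$$
Hence the marginals of order three determine the MEC of $\mathcal G[O]$.

Conditional independences cannot give this conclusion. They do not even separate $X\to Y$ from $X\leftarrow U\to Y$.

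**Remark 1.** The main case is $\gamma=\beta$, where $\delta=1/2$. If $\beta<1/2$, one may take $\gamma=0$, and the base then needs no smoothness at all. This does not conflict with Shah and Peters (2020), whose null hypothesis imposes no uniform bound such as (1a).

**Remark 2.** Slow decay also occurs in familiar deterministic models. Let $X$ be uniform and $Y=X+\varepsilon \bmod 1$, with Laplace noise $\varepsilon$. The Fourier coefficients of the noise are of order $t^{-2}$, so (1b) holds with $\gamma=3/2$. These coefficients are also the singular values of the joint density. Thus $\rho_r\asymp r^{-3/2}$, whereas a null pair has $\rho_r=O(r^{-2})$.

The threshold $\beta=\gamma+1/2$ cannot be raised.

**Theorem 3 (Sharpness of the half power).** Let $\beta>\gamma+1/2$, and let $\sigma$ be small enough in terms of $\beta$ and the parameters of $\mathcal C$. Consider a single edge with uniform base, whose smoothed density is $1+\sigma W$. For every value of $\xi$, this is also the density of a null pair in some network of $\mathcal C$.

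Consequently, any test of non-adjacency with level $\alpha$ over $\mathcal C$ has power at most $\alpha$ against this edge, at every sample size.

### 3.3 Consequences for error rates of the singular value test

Let $\hat p_{T,B}$ be the histogram density estimator of $p_T$ with mesh $1/B$, truncated from above at $p_{\max}^d$.

**Lemma 1 (Concentration of the truncated histogram).** Under (1a), for any $d$ observed variables $T$ and any $t>0$, with probability at least $1-e^{-t}$,
$$\|\hat p_{T,B}-\Pi_Bp_T\|_2^2\le 8p_{\max}^d\,(B^d\log2+t)/n .$$

Fix $N\ge1$ and put
$$\varepsilon_d(B)=\sqrt{8p_{\max}^d(B^d+N)/n}.$$
The *SV test* declares $T$ active if
$$\rho_{2r}(\hat p_{T,B})>\Lambda r^{-\gamma-1/2}+\varepsilon_d(B)\tag{2}$$
for some power of two $2\le B\le n^{1/d}$ and some integer $1\le r\le B/2$. The test does not use $\beta$, $\sigma$ or $\psi$.

**Corollary 2 (Error rates of the SV test).**

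1. For every network in $\mathcal C$ and every $n$, a null $T$ is declared active with probability at most $e^{-N}$.
2. Let $\delta>0$ and let the base be admissible. An active $T$ is missed with probability at most $2e^{-N}$, over $\xi$ and the sample, provided that
$$n\ge C\sigma^{-2}\Big(N^{1+\beta}+(\Lambda/\sigma)^{(3+2\beta)/\delta}\Big).\tag{3}$$

**Remark 3 (Time complexity).** At mesh $1/B$, the test computes a histogram and the singular values of $B^{d-2}$ matrices of size $B\times B$. At cubic cost per matrix, the whole test takes $O(n^{3/2})$ arithmetic operations.

## 4 Application: optimal sample complexity of causal discovery

### 4.1 The SV algorithm

Set $N=\log(m^3/\alpha)$.

1. Join each observed pair that the SV test declares active.
2. Test each unshielded triple of the resulting graph. Mark it as a v-structure if it is declared active.

The output describes an equivalence class. Meek's rules turn it into the essential graph if desired.

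**Theorem 4 (Sample complexity of the SV algorithm).** Let $\alpha\in(0,1)$ and $\delta>0$, and suppose that (3) holds. For every admissible base, the algorithm returns the MEC of $\mathcal G[O]$ with probability at least $1-\alpha$ over $\xi$ and the sample. On this event it uses $O(km^2n^{3/2})$ operations, where $k\ge1$ bounds the in-degree of $\mathcal G[O]$.

Moreover, for every network in $\mathcal C$, smoothed or not, and every $n$, the probability of reporting any false edge is at most $\alpha$.

**Remark 4 (Dense graphs).** Under part 2 of Proposition 1, $\Lambda$ is polynomial in $\Delta$. Then (3) reads
$$n\ge C\sigma^{-2}\log^{1+\beta}(m/\alpha)+\mathrm{poly}(\Delta/\sigma).$$
With $k=\Delta=|V|$ and an inverse polynomial $\sigma$, every DAG is therefore learned in polynomial time from polynomially many samples. The smoothness need not grow with the degree.

### 4.2 A matching lower bound

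**Theorem 5 (Lower bound).** Let $\sigma M_\beta\le1$ and $\alpha\le1/2$, and let $m/\alpha$ exceed a constant depending on $\beta$. Consider the bases with $g_v\equiv1$, no hidden variables, and a graph made of disjoint edges. If a procedure recovers the skeleton with probability at least $1-\alpha$ for each of these bases, then
$$n\ge c\,\sigma^{-2}\log^{1+\beta}(m/\alpha).$$
If the series (1) is truncated to $D$ coefficients per edge, then instead
$$n\ge(\sigma M_\beta)^{-2}\Big(\frac{m}{24e\alpha}\Big)^{2/D}.$$

The second bound shows that the polylogarithmic rate is an infinite-dimensional effect. Any fixed number of random coefficients per edge forces a polynomial sample size.

**Corollary 3 (Smoothed sample complexity).** Fix $\gamma=\beta>0$, $k\ge1$, $H\ge1$, $p_{\min}\le1/2$, $p_{\max}\ge3/2$ and $\sigma\le p_{\min}/(k^2M_\beta)$. For $\alpha\le1/2$, let $n^*(m,\alpha)$ be the least sample size at which some procedure recovers the MEC of $\mathcal G[O]$ with probability at least $1-\alpha$, for every base in part 1 of Proposition 1. For all $m/\alpha$ large enough in terms of the fixed parameters,
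$$c\,\sigma^{-2}\log^{1+\beta}(m/\alpha)\ \le\ n^*(m,\alpha)\ \le\ C\,\sigma^{-2}\log^{1+\beta}(m/\alpha).$$

The constants $c$ and $C$ do not depend on $k$. Hidden variables do not change the order, since the lower bound uses none. The exponent increases with $\beta$ because a smoother perturbation has fewer appreciable coordinates, and so is more likely to be small by accident.

### 4.3 The typical level of dependency

Call $(i,j,S)$, with $S\subseteq V\setminus\{i,j\}$, *basic* if $i$ and $j$ are adjacent or $S$ contains a common child of theirs. These are the dependences needed to retain edges, and to orient colliders by the rule of Margaritis and Thrun (1999). The next result needs no smoothness of the base and no upper bound on $\beta$.

**Theorem 6 (Typical minimum dependency).** Suppose that (1a) holds for every $\xi$. Let $T=(i,j,S)$ be basic with $|S|\le k$. For every $t\ge1$, with probability at least $1-e^{-t}$,
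$$\rho_1(p_T)\ge c_k\,\sigma t^{-\beta/2}\qquad\text{and}\qquad I(X_i;X_j\mid X_S)\ge c_k\,\sigma^2t^{-\beta},$$
where $c_k>0$ may also depend on $k$.

There are at most $m^{k+2}$ such triples among the observed variables. With probability $1-\alpha$, they therefore all have conditional mutual information at least
$$I_{\min}=c_k\sigma^2\log^{-\beta}(m^{k+2}/\alpha).$$
The exponent is sharp, by (7) in the appendix.

**Corollary 4 (Constraint-based discovery for every $\beta$).** In the setting of Theorem 6, assume that nothing is hidden and that the in-degrees are at most $k$. Assume that, for every $\xi$, all marginals of at most $k+2$ variables are $\eta$-Hölder with constant $H$, for some $\eta\in(0,1]$. Then a constraint-based algorithm recovers the MEC with probability $1-\alpha$ from $\mathrm{poly}(\sigma^{-1}\log(m/\alpha))$ samples. The degree of the polynomial depends on $\beta$, $k$ and $\eta$.

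## 5 Conclusion

For randomly perturbed Hölder networks, causal discovery has sample complexity $\Theta(\log^{1+\beta}(m/\alpha))$. This rate is reached without a faithfulness assumption, without a search over conditioning sets, and in the presence of hidden variables.

The results have three limits. First, detection relies on the perturbation having pairwise and three-way terms with $\beta<\gamma+1/2$. It is not guaranteed for a given network whose edges are much smoother than the class requires, although false edges remain controlled. Second, the test needs valid values of $\gamma$, $\Lambda$ and $p_{\max}$. Third, we have optimized neither the constants nor the second term of (3), which dominates unless $m/\alpha$ is large. The exact exponent in the setting of Corollary 4 remains open when $\beta\ge\gamma+1/2$.

## Appendix A: Proofs

We use the following fact throughout.

**Lemma 2.** If $a_v\le f_v\le a'_v$ for all $v\in T$, then the density of $X_T$ given $U$ lies between $\prod_{v\in T}a_v$ and $\prod_{v\in T}a'_v$. The same bounds hold for $p_T$.

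*Proof.* Bound the factors indexed by $T$. Then integrate out the other variables in reverse topological order. Each remaining factor integrates to one. ∎

### A.1 Proof of Proposition 1

Since $|\mathcal F(v)|\le k+\binom k2\le k^2$, we have $|f_v-g_v|\le p_{\min}$. This gives (1a).

For (1b), piecewise Taylor polynomials give a space of dimension at most $\lceil r/2\rceil$ within distance $CHr^{-\gamma}$ of every $g_v(\cdot\mid z)$. For bounded $r$, or for $\gamma=0$, the zero space suffices. Let $J\ge0$ be the largest integer with $2^J-1\le\lfloor r/2\rfloor$, so that $2^J\ge r/4$. As a function of $x_v$, the part of the perturbation with $l<J$ lies in the span of $2^J-1$ fixed bumps. The rest is bounded by
$$\sigma k^2M_\beta2^{-J\beta}\le4^\beta r^{-\gamma}.$$
Adding the two spaces proves (1b).

By Lemma 2, the density of $X_i$ given $Z_j$ is at most $p_{\max}^{k+1}/p_{\min}^k$. A density $h$ satisfies $\|h\|_2^2\le\|h\|_\infty$, so (1c) and part 1 follow.

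For part 2, move one coordinate by $t$. Level $l$ of $W_F$ changes by at most
$$C2^{-l\beta}\min(1,2^l|t|)\le C2^{-l(\beta-\eta)}|t|^\eta .$$
Since $\eta<\beta$ and $\sigma k^2\le1$, each $f_v$ is $\eta$-Hölder in each coordinate with constant $H+C_\eta$.

Let $h$ be the density of $X_i$ given $U$ and all other variables. It is proportional to the product of $f_i$ and the mechanisms of the children of $i$. Hence $\log h$ is $\eta$-Hölder with constant
$$H'=(\Delta+1)(H+C_\eta)/p_{\min}\ge1 .$$
For each $x$, it follows that $h\ge h(x)/e$ on a subinterval of $[0,1]$ of length $(H')^{-1/\eta}$. Therefore $h\le e(H')^{1/\eta}$. The density of $X_i$ given $Z_j$ is an average of such densities and obeys the same bound. ∎

### A.2 Proof of Theorem 1

Fix a topological order. Since $\rho_r$ is invariant under transposition, we may assume that $i$ precedes $j$. Then $i\notin\mathrm{pa}(j)$, and $X_i$ and $X_j$ are independent given $Z=Z_j$. Write $a_Z$ for the conditional density of $X_i$ and $a'_Z=f_j(\cdot\mid Z)$.

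Let $E$ be an event of positive probability determined by $Z$. The density of $(X_i,X_j)$ given $E$ is
$$h_E=\mathbb E[a_Z\otimes a'_Z\mid E].$$
Let $P$ be the orthogonal projection onto the subspace in (1b), and split
$$h_E=\mathbb E[a_Z\otimes Pa'_Z\mid E]+\mathbb E[Y\mid E],\qquad Y=a_Z\otimes(a'_Z-Pa'_Z).$$
The first term has rank at most $r$.

Draw $r$ independent copies of $Y$ conditionally on $E$. Their average has rank at most $r$, and its expected squared distance from $\mathbb E[Y\mid E]$ is at most $\mathbb E[\|Y\|_2^2\mid E]/r$. Some realization does at least this well. Since $\|Y\|_2\le Lr^{-\gamma}\|a_Z\|_2$,
$$\rho_{2r}(\Pi_Bh_E)^2\le\rho_{2r}(h_E)^2\le L^2r^{-2\gamma-1}\,\mathbb E[\|a_Z\|_2^2\mid E].\tag{4}$$
For a null pair, take $E$ to be the whole space and apply (1c).

For a null triple $(i,j,w)$, we have $w\to j$. Otherwise $w$ would come after $j$, hence after $i$, and would be a collider. So the events $E_s=\{X_w\text{ lies in bin }s\}$ are determined by $Z$. On bin $s$, the slice of $\Pi_Bp_T$ equals $B\,\mathbb P(E_s)\,\Pi_Bh_{E_s}$. By Lemma 2, $B\,\mathbb P(E_s)\le p_{\max}$. Thus (4) gives
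$$\rho_{2r}(\Pi_Bp_T)^2=\sum_sB\,\mathbb P(E_s)^2\rho_{2r}(\Pi_Bh_{E_s})^2\le p_{\max}L^2r^{-2\gamma-1}\,\mathbb E\|a_Z\|_2^2\le\Lambda^2r^{-2\gamma-1}.\qquad∎$$

### A.3 Proof of Theorem 2

For a $K\times K$ matrix $A$, let $\tau(A)$ be its Frobenius distance to the matrices of rank at most $K/4$. The next bound does not depend on the means of the entries, which is what allows an arbitrary base.

**Lemma 3.** Let $K\ge8$ be a power of two. Let $A_1,\dots,A_q$ be $K\times K$ matrices whose entries are all independent, each uniform on an interval of length at least $2a$. Then
$$\mathbb P\Big(\sum_{s=1}^q\tau(A_s)^2\le e^{-32}a^2qK^2\Big)\le e^{-qK^2}.$$

*Proof.* We use the theorem of Guruswami and Sinop (2012). For a real matrix and $r'\ge r$, there are $r'$ columns such that projecting the matrix onto their span leaves a squared Frobenius error at most $(r'+1)/(r'+1-r)$ times that of the best rank-$r$ approximation.

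Take $r=K/4$ and $r'=K/2$, so this factor is at most $2$. Write $A^t$ for column $t$ of $A$, and put $\zeta=e^{32}$. Then
$$e^{-\zeta\tau(A)^2/a^2}\le\sum_{|J|=K/2}\ \prod_{t\notin J}\exp\Big(-\frac{\zeta}{2a^2}\operatorname{dist}\big(A^t,\operatorname{span}\{A^u:u\in J\}\big)^2\Big).\tag{5}$$

The uniform density on $[\mu-a',\mu+a']$ is at most $\sqrt{\pi e/2}<e$ times the density of $\mathcal N(\mu,a'^2)$. At the cost of a factor $e^{K^2}$, we may therefore bound the expectation of the right side of (5) using independent Gaussian entries of variance at least $a^2$.

Condition on the columns in $J$, and choose a subspace of dimension $K/2$ orthogonal to them. The distance in (5) is at least the norm of the projection of $A^t$ onto this subspace. That projection is Gaussian with covariance at least $a^2I$, so its density is at most $(2\pi a^2)^{-K/4}$. Each factor in (5) thus has conditional expectation at most
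$$(2\pi a^2)^{-K/4}\int_{\mathbb R^{K/2}}e^{-\zeta|y|^2/(2a^2)}\,dy=\zeta^{-K/4}.$$
The $K/2$ factors are conditionally independent. Returning to uniform entries,
$$\mathbb E\,e^{-\zeta\tau(A)^2/a^2}\le e^{K^2}\,2^K\,\zeta^{-K^2/8}\le e^{-2K^2}.$$
Independence of the $q$ matrices and Markov's inequality bound the probability by $e^{qK^2}e^{-2qK^2}$. ∎

Let $\theta>0$ be the length of an interval on which $\psi\ge1/2$. Let $b$ be the least power of two with $b\ge2/\theta$, and put $c_0=e^{-16}(4b)^{-3/2}$.

**Lemma 4.** Let $d\in\{2,3\}$ and let $K\ge8$ be a power of two. Let $A$ and $R$ be fixed bounded measurable functions on $[0,1]^d$, with $R\ge R_0>0$. Put
$$h=A+\sigma K^{-\beta}R\sum_{s\in\{0,\dots,K-1\}^d}\xi_s\prod_{i=1}^d\psi(Kx_i-s_i),$$
with independent $\xi_s$ uniform on $[-1,1]$. Then
$$\mathbb P\big(\rho_{K/4}(\Pi_{bK}h)\le c_0R_0\sigma K^{-\beta}\big)\le e^{-K^d}.$$

*Proof.* Let $B=bK$. An interval of length $\theta/K\ge2/B$ contains a bin. So for each $t\in\{0,\dots,K-1\}$ there is a bin $J_t$ on which $\psi(Kx-t)\ge1/2$. All other bumps of this level vanish on $J_t$.

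On the cell $J_{s_1}\times\dots\times J_{s_d}$, the value of $\Pi_Bh$ is therefore an affine function of $\xi_s$ alone. Its slope is at least $a=2^{-d}R_0\sigma K^{-\beta}$. These values form $q=K^{d-2}$ matrices $A_1,\dots,A_q$ as in Lemma 3. They are submatrices of distinct slices of the array of values of $\Pi_Bh$.

Passing to a submatrix cannot increase the distance to low rank, and each cell has volume $B^{-d}$. Outside an event of probability $e^{-K^d}$, we obtain
$$\rho_{K/4}(\Pi_Bh)^2\ge B^{-d}\sum_{s=1}^q\tau(A_s)^2>e^{-32}(4b)^{-d}R_0^2\sigma^2K^{-2\beta}.\qquad∎$$

*Completing the proof.* Let $F\in\mathcal F(v)$ and $T\supseteq F$. The joint density is linear in $f_v$, and $W_F$ depends only on variables in $T$. Hence
$$p_T=A+\sigma R\,W_F,\qquad R\ge p_{\min}^{|T|-1}.\tag{6}$$
Here $A$ is the marginal obtained by setting $W_F=0$, and $R$ is the marginal of the network in which $f_v$ is replaced by $1$. Neither depends on the coefficients of $W_F$. Both are bounded, and the lower bound on $R$ is Lemma 2.

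If $T$ is active, its vertices form a set $F\in\mathcal F(v)$, where $v$ is the head of the edge or the collider. Condition on all coefficients except those of $W_F$ at level $\log_2K$. Lemma 4 then proves the theorem with $c_1=c_0p_{\min}^2$. ∎

### A.4 Proof of Corollary 1

For null $T$, the supremum is at most $\Lambda$ by Theorem 1. For active $T$, Theorem 2 and the Borel–Cantelli lemma show that, almost surely, for all large powers of two $K$,
$$(K/8)^{\gamma+1/2}\rho_{K/4}(\Pi_{bK}p_T)\ge c\sigma K^\delta .$$
The right side tends to infinity. There are finitely many $T$. ∎

### A.5 Proof of Theorem 3

Fix the coefficients $\xi_{l,s,t}$ of $W$. For each level $l$, put $K=2^l$ and let $G_l$ be a standard Gaussian vector in $\mathbb R^{K+1}$, with coordinates indexed by $0,\dots,K$. Take these vectors independent, and let $U=(G_l)_{l\ge0}$.

For each $t<K$, choose a unit vector $y_{l,t}$ whose coordinate $s<K$ equals $\sin(\xi_{l,s,t}/\sqrt K)$. This is possible because the squares of these numbers sum to at most one and the last coordinate is free. Define
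$$a_{l,s}=\operatorname{sign}(G_l)_s,\qquad a'_{l,t}=\operatorname{sign}\langle G_l,y_{l,t}\rangle .$$
These signs are centered. For jointly Gaussian standard variables with correlation $\varrho$, the expected product of the signs is $\frac2\pi\arcsin\varrho$. Hence
$$\mathbb E[a_{l,s}a'_{l,t}]=\tfrac2\pi\,2^{-l/2}\xi_{l,s,t},$$
and signs from different levels are uncorrelated.

Let $\nu=(\beta-\gamma-1/2)/2>0$, and put
$$Q(x,U)=\sum_{l,s}2^{-l\nu}a_{l,s}\,\psi(2^lx-s),\qquad Q'(x,U)=\sum_{l,t}2^{-l(\gamma+\nu)}a'_{l,t}\,\psi(2^lx-t).$$
Both series converge uniformly, and $\mathbb E[Q(x,U)Q'(x',U)]=\frac2\pi W(x,x')$.

Let $\phi(x)=\sqrt\pi\cos(2\pi x)$, so that $\int\phi=0$ and $\int\phi^2=\pi/2$. On the graph $1\to2\to3$ with $O=\{1,3\}$, define
$$f_1=1,\qquad f_2=1+\sqrt\sigma\,\phi(x_2)Q(x_1,U),\qquad f_3=1+\sqrt\sigma\,\phi(x_2)Q'(x_3,U).$$
Each integrates to one in its own variable. Integrating over $x_2$ and $U$ gives $p_{\{1,3\}}=1+\sigma W$.

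It remains to check membership in $\mathcal C$. All mechanisms lie in $[1-\epsilon,1+\epsilon]$ with $\epsilon=O(\sqrt\sigma)$, uniformly in $\xi$. By Lemma 2, the quantity in (1c) is at most $(1+\epsilon)^2/(1-\epsilon)$. So (1a) and (1c) hold for small $\sigma$.

The mechanism $f_2$ lies in the span of $1$ and $\phi$, and is within $\epsilon$ of the constants. For $2^J\le r<2^{J+1}$, the constants and the bumps of levels below $J$ span a space of dimension at most $r$. This space approximates $f_3$ within $O(\sqrt\sigma\,r^{-\gamma})$. So (1b) also holds for small $\sigma$. ∎

### A.6 Proof of Lemma 1

Let $\pi$ and $\hat\pi$ be the true and empirical distributions on the $B^d$ cells. By Lemma 2, every cell has $\pi_s\le\bar\pi:=p_{\max}^dB^{-d}$. Therefore
$$|\min(\hat\pi_s,\bar\pi)-\pi_s|\le2\sqrt{\bar\pi}\,\big|\sqrt{\hat\pi_s}-\sqrt{\pi_s}\big| .$$
The squared Hellinger distance is at most the Kullback–Leibler divergence, so
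$$\|\hat p_{T,B}-\Pi_Bp_T\|_2^2=B^d\sum_s\big(\min(\hat\pi_s,\bar\pi)-\pi_s\big)^2\le4p_{\max}^d\,\mathrm{KL}(\hat\pi\|\pi).$$
Agrawal (2020) proves that, for $n$ samples on an alphabet of size $q$ and $0\le u<n$,
$$\mathbb E\,e^{u\,\mathrm{KL}(\hat\pi\|\pi)}\le(1-u/n)^{-(q-1)}.$$
Take $u=n/2$ and apply Markov's inequality. With probability at least $1-e^{-t}$, we get $\mathrm{KL}(\hat\pi\|\pi)\le2(B^d\log2+t)/n$. ∎

### A.7 Proof of Corollary 2

Apply Lemma 1 with $t=N+(1-\log2)B^d$. Since $\sum_{B=2,4,\dots}e^{-(1-\log2)B^2}<1$, with probability at least $1-e^{-N}$ we have, for all $B$ and $r$,
$$|\rho_{2r}(\hat p_{T,B})-\rho_{2r}(\Pi_Bp_T)|\le\varepsilon_d(B).$$
On this event, Theorem 1 rules out (2) for a null $T$. This proves part 1.

For part 2, put
$$K_0=\Big(\frac{2\cdot8^{\gamma+1/2}\Lambda}{c_1\sigma}\Big)^{1/\delta}.$$
Let $K$ be the least power of two with $K\ge\max(8,N^{1/d},K_0)$. Set $r=K/8$ and $B=bK$. By Theorem 2, with probability at least $1-e^{-N}$,
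$$\rho_{2r}(\Pi_Bp_T)>c_1\sigma K^{-\beta}.$$
Since $K\ge K_0$,
$$\Lambda r^{-\gamma-1/2}\le\tfrac12c_1\sigma K^{-\beta}.$$
Since $N\le K^d$, we have $\varepsilon_d(B)^2\le16p_{\max}^3b^3K^d/n$. Thus $\varepsilon_d(B)\le\frac14c_1\sigma K^{-\beta}$ as soon as
$$n\ge256\,p_{\max}^3b^3c_1^{-2}\sigma^{-2}K^{d+2\beta}.$$
This condition also gives $B^d\le n$, so the test examines this $B$. The three estimates then imply (2).

Finally, $d\in\{2,3\}$ and $N\ge1$ give $K^{d+2\beta}\le C(N^{1+\beta}+K_0^{3+2\beta})$. Hence (3) suffices. ∎

### A.8 Proof of Theorem 4

The test is symmetric in $i$ and $j$. Up to this symmetry, $\mathcal G[O]$ has at most $\binom m2+\binom m3\le m^3/6$ pairs and unshielded triples. By Corollary 2, all are classified correctly except with probability at most $2e^{-N}m^3/6\le\alpha$. On that event, step 1 returns the true skeleton. Step 2 then tests exactly the true unshielded triples and returns the true v-structures.

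The graph has at most $km$ edges, so step 2 tests at most $\sum_w\binom{\deg w}2\le km^2$ triples. Remark 3 gives the running time. The statement on false edges follows from part 1 of Corollary 2 and a union bound. ∎

### A.9 Proofs of Theorem 5 and Corollary 3

*Reduction to one edge.* Fix $q=\lfloor m/2\rfloor\ge m/3$ disjoint ordered pairs, and include each as an edge independently with probability $1/2$. The data from different pairs are independent.

Without its edge, a pair has the uniform sample law $P_0$. With its edge, it has law $P_1=\mathbb E_\xi P_\xi$, where $P_\xi$ is the $n$-fold product of the density $1+\sigma W$. Let $\omega=\int\min(dP_0,dP_1)$. The largest possible probability of recovering all $q$ indicators is
$$\Big(\tfrac12\int\max(dP_0,dP_1)\Big)^q=(1-\omega/2)^q .$$
If this is at least $1-\alpha$ with $\alpha\le1/2$, then $\omega\le4\alpha/q\le12\alpha/m$.

We use the Bretagnolle–Huber inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Lemma 2.6). Also $\mathrm{KL}(P_\xi\|P_0)\le n\sigma^2\|W\|_2^2$. By concavity of the minimum,
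$$\frac{24\alpha}m\ge2\omega\ge\mathbb E_\xi\,e^{-n\sigma^2\|W\|_\infty^2}.$$

*Probability of a weak edge.* Let $K=2^J$. Consider the event that $|\xi_{l,s}|\le2^{-(J-l)(\beta+1)}$ for all $l<J$ and all $s$. Level $l$ has $4^l$ coefficients, and $\sum_{l<J}4^l(J-l)\le4^J$. So the event has probability at least $e^{-(\beta+1)K^2}$. On it,
$$\|W\|_\infty\le K^{-\beta}\sum_{l<J}2^{-(J-l)}+M_\beta K^{-\beta}\le2M_\beta K^{-\beta}.$$
Therefore
$$\mathbb P\big(\|W\|_\infty\le2M_\beta K^{-\beta}\big)\ge e^{-(\beta+1)K^2}.\tag{7}$$
The marginals of $1+\sigma W$ are uniform, so its mutual information is at most $\sigma^2\|W\|_2^2$. Thus (7) also shows that the exponent in Theorem 6 is sharp.

*Conclusion.* Put $\ell=\log(m/(24\alpha))$. For every $K=2^J$, we have shown that
$$(\beta+1)K^2+4M_\beta^2\,n\sigma^2K^{-2\beta}\ge\ell .$$
Suppose $\ell\ge2(\beta+1)$, and take the largest such $K$ with $(\beta+1)K^2\le\ell/2$. Then $K^2\ge\ell/(8(\beta+1))$, and $n\ge c\sigma^{-2}\ell^{1+\beta}$. This is the first bound.

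With only $D$ coefficients, let $\epsilon=(24e\alpha/m)^{1/D}\le1$. All coefficients are at most $\epsilon$ in absolute value with probability $\epsilon^D$, and then $\|W\|_\infty\le M_\beta\epsilon$. Hence
$$24\alpha/m\ge\epsilon^De^{-n\sigma^2M_\beta^2\epsilon^2},$$
which gives $n\ge(\sigma M_\beta\epsilon)^{-2}$. This proves Theorem 5.

For Corollary 3, the uniform bases above satisfy the hypotheses of Proposition 1, so the lower bound applies. The upper bound follows from Proposition 1 and Theorem 4 with $\delta=1/2$. Indeed $N\le3\log(m/\alpha)$, and the second term of (3) does not depend on $m$ or $\alpha$. ∎

### A.10 Proof of Theorem 6

Let $K\ge8$ be the least power of two with $K^2\ge t+1$. Then $K^2\le64t$. Choose $F$ and a set $\mathcal Z\subseteq[0,1]^S$ as follows.

- If $i$ and $j$ are adjacent, let $F=\{i,j\}$ and $\mathcal Z=[0,1]^S$.
- Otherwise let $F=\{i,j,w\}$, where $w\in S$ is a common child. Let $\mathcal Z$ be the set of $z$ with $\psi(Kz_w-s)\ge1/2$ for some $s$.

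In both cases $\mathcal Z$ has measure at least $\theta$.

Fix $z\in\mathcal Z$. Condition on all coefficients except the $K^2$ coefficients of $W_F$ at level $\log_2K$ that contribute to the slice $h_z=p_T(\cdot,\cdot,z)$. By (6), this slice has the form in Lemma 4, with $d=2$ and $R_0=p_{\min}^{k+1}/2$. In the second case, the factor $\psi(Kz_w-s)$ is absorbed into $R$. With probability at least $1-e^{-K^2}$,
$$\rho_1(h_z)\ge\rho_{K/4}(\Pi_{bK}h_z)>c_0R_0\sigma K^{-\beta}.$$
By Fubini's theorem and Markov's inequality, this holds on at least half of $\mathcal Z$ with probability at least $1-2e^{-K^2}\ge1-e^{-t}$. On that event,
$$\rho_1(p_T)^2\ge\tfrac\theta2\,c_0^2R_0^2\,\sigma^2(64t)^{-\beta}.$$

Let $\tilde p=p_{\{i\}\cup S}\,p_{\{j\}\cup S}/p_S$. Its slices have rank one. By Lemma 2, both $p_T$ and $\tilde p$ are at most $M=p_{\max}^{2k+2}/p_{\min}^k$. Therefore
$$I(X_i;X_j\mid X_S)=\mathrm{KL}(p_T\|\tilde p)\ge\int\big(\sqrt{p_T}-\sqrt{\tilde p}\big)^2\ge\frac{\|p_T-\tilde p\|_2^2}{4M}\ge\frac{\rho_1(p_T)^2}{4M}.\qquad∎$$

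### A.11 Proof of Corollary 4

We measure Hölder continuity in the sup norm on the cube. Put $t=\log(2m^{k+2}/\alpha)$ and $\epsilon=c_k\sigma t^{-\beta/2}$. Let $B\ge2$ be the least power of two with $HB^{-\eta}\le\epsilon/5$, and take
$$n\ge200\,p_{\max}^{k+2}\,\epsilon^{-2}(B^{k+2}+t).$$
This bound is polynomial in $t/\sigma$. For each $T=(i,j,S)$ with $|S|\le k$, accept independence if $\rho_1(\hat p_{T,B})\le\epsilon/2$.

By Lemma 1, Theorem 6 and a union bound, the following hold together with probability at least $1-\alpha$:

- $\|\hat p_{T,B}-p_T\|_2\le2\epsilon/5$ for every such $T$.
- $\rho_1(p_T)\ge\epsilon$ for every such $T$ that is basic.

On this event no basic triple is accepted. Every true conditional independence is accepted, since it has $\rho_1(p_T)=0$.

Join $i$ and $j$ if no $S$ is accepted for them. Mark an unshielded triple $(i,j,w)$ as a v-structure if no accepted $S$ contains $w$. True edges and v-structures are retained, because all the triples involved are basic.

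Now let $i$ and $j$ be non-adjacent, with $i$ earlier in a topological order. Then $S=\mathrm{pa}(j)$ is accepted, so the pair is not joined. As shown in Section A.2, this set contains the middle vertex of every null triple $(i,j,w)$. So no false v-structure is marked, and the output is the true MEC. ∎
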